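\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\D}{\mathcal D}
\newcommand{\Part}{\widehat{\mathfrak X}}
\newcommand{\leaf}{\mathscr X}
\newcommand{\wh}{\widehat}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\title{Exact Group-Conditional Coverage for Conformal Trees\\ with Logarithmically Many Withheld Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

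\begin{document}
\maketitle

\begin{abstract}
We study conformal prediction around a black-box model when the groups used for local calibration are learned from the calibration scores themselves. The group-conditional coverage bound stated for the Conformal Tree of Kim, O'Hagan and Ro\v{c}kov\'a carries a slack of at least $2/m$, where $m$ is the minimum leaf size. We remove this slack. A few calibration points are withheld, and the thresholds are adjusted according to whether swapping such points into the data changes the partition. For every partitioning algorithm and all exchangeable data without ties, coverage given the learned partition and the leaf is exactly what it would be for a partition fixed in advance. The band remains a step function and nothing is refitted at the test point. For robust trees of bounded size in fixed dimension, $O(\log n)$ withheld points suffice for the adjustment to leave every threshold untouched with probability $1-O(\log n/n)$. We prove that logarithmically many points are necessary for methods that treat the partitioning algorithm as a black box. Finally, two examples show that without withholding, the original conditional and marginal bounds both fail as stated.
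\end{abstract}

\section{Introduction}

Users of large language models and other pre-trained systems seldom have access to the data on which those systems were trained. What they may have is a modest labeled dataset from their own domain. Conformal prediction \cite{vovk2005} turns such a calibration set into prediction sets with finite-sample coverage. Since a model is usually more reliable on some inputs than on others, one would like the sets, and the guarantee, to be local.

Nontrivial coverage conditional on a continuous covariate cannot be had without assumptions \cite{lei2014,barber2021}, whereas coverage within groups fixed in advance can \cite{vovk2012,gibbs2025}. When the groups are unknown, the usual remedy is to learn them on separate data. This is how the partitions of Izbicki et al.\ \cite{izbicki2022}, the regression trees of Cabezas et al.\ \cite{cabezas2025} and the boosted partitions of Santos et al.\ \cite{santos2026} obtain their finite-sample guarantees. A user who has only a calibration set must then divide it, and every point spent on grouping is lost to calibration.

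Kim, O'Hagan and Ro\v{c}kov\'a \cite{kim2024} proposed to use the same $n$ points for both tasks. Their Conformal Tree fits a dyadic tree that is designed to be ``unchangeable'' by one more observation, and takes a score quantile in each leaf. For trees with at most $K$ leaves of at least $m$ points each, their Theorem 3.1 states that coverage conditional on the partition and the leaf lies between
\begin{equation}\label{eq:source}
1-\alpha-\delta(n,m)\quad\text{and}\quad 1-\alpha+\frac1{m+1}+\delta(n,m),\qquad
\delta(n,m)=\frac2m+e^{-\{(n+1)/K-m\}}.
\end{equation}
Their Theorem 3.2 states the same bounds marginally.

Several other approaches account for selection on the calibration data. Jin and Ren \cite{jin2024} obtain exact selection-conditional coverage by swapping each candidate test pair $(x,y)$ with each calibration point and repeating the selection. Liang et al.\ \cite{liang2024} also bring the test point into the selection, and obtain marginal coverage. Randomized stable selection \cite{zrnic2023,hegazy2025} pays by inflating the level. For parameters, data carving \cite{fithian2014} combines withheld data with what selection leaves of the remaining information, and Markovic et al.\ \cite{markovic2019} treat black-box selection asymptotically by rerunning it. Bashari et al.\ \cite{bashari2025} combine a small trusted calibration set with a large untrusted one, with coverage bounds that are not exact.

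Our work keeps the same-set idea of \cite{kim2024} and proves \eqref{eq:source} \emph{with $\delta(n,m)$ replaced by zero}, for an arbitrary partitioning algorithm and under exchangeability alone. The tree and its leaf quantiles are computed from all but a few points. Some of the withheld points act as \emph{probes}: each is swapped into the data to see whether the partition survives. The probes estimate the selection bias of a leaf quantile without bias. The other withheld points act as a \emph{ruler}, which converts this estimate into a shift of the threshold. The swap symmetry is the one exploited by Jin and Ren, and we use it through an antisymmetry argument for exchangeable pairs \cite{stein1986}. What is new is that the probes stand in for the test point exactly. No refitting is needed at prediction time, and the result is one threshold per leaf.

Unchangeability then plays a different role. It is no longer needed for coverage, and instead controls how often a threshold moves. For robust trees of bounded size, $O(\log n)$ withheld points make this event rare, and we show that this order is optimal among black-box methods. Sample splitting with so few points would give a coverage variance of order $1/\log n$, while ours is of order $1/n$. Some withholding cannot be avoided. We show that if the robust tree sees all the data, then every conditionally valid method, including one that refits at the test point, must often return unbounded sets on a benign distribution. In particular, \eqref{eq:source} does not hold as stated.

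Section \ref{sec:method} describes the procedure and Section \ref{sec:theory} its guarantees. Section \ref{sec:examples} contains the two negative examples, and Section \ref{sec:conclusion} concludes. All proofs are in Appendix \ref{sec:proofs}.

\paragraph{Notations}
The pairs $(X_i,Y_i)$, $i\in[n]=\{1,\dots,n\}$, are the calibration data and $(X_{n+1},Y_{n+1})$ is the test pair. The score function $S(x,y)$ and the level $\alpha\in(0,1)$ are fixed. We write $S_i=S(X_i,Y_i)$, $Z_i=(X_i,S_i)$ and $\D_J=(Z_i)_{i\in J}$. A \emph{partitioner} $\Part$ is a measurable map from datasets to finite partitions of the covariate space. Its cells are called leaves and are numbered by a rule that depends only on the partition. If it is randomized, its seed is drawn once, independently of the data, and reused in every run. Whenever scores are ranked or compared during calibration, ties are broken by independent uniform labels attached to the points.

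\section{Probed Conformal Tree}\label{sec:method}

We first describe the calibration step, which applies to any partitioner (Section \ref{sec:probing}). We then recall the robust tree and introduce a slightly more stable version of it (Section \ref{sec:trees}).

\subsection{Calibration by Probing}\label{sec:probing}

Divide $[n]$ in advance into a fitting set $I$, a probe set $H$ and a ruler set $G$, of sizes $n_0$, $h$ and $g$. We have in mind $h,g\ll n$. For a leaf $\leaf_k$ of $\Part(\D_I)$, let $I_k,H_k,G_k$ be the indices in these sets whose covariates fall in $\leaf_k$, and let $m_k,h_k,g_k$ be their numbers. Put
\[
r_k=\lceil(1-\alpha)(m_k+1)\rceil,\qquad \beta_k=\frac{r_k}{m_k+1},
\]
and let $q_k$ be the $r_k$-th smallest score in $I_k$, with $q_k=\infty$ if $r_k=m_k+1$. The \emph{plug-in band} is
\[
C^\circ(x)=\{y:S(x,y)\le q_k\},\qquad x\in\leaf_k.
\]
With the robust tree, this is Conformal Tree applied to $\D_I$, except that we use the customary rank $r_k$, which is within two of the rank in \cite{kim2024}. For a partition fixed in advance and distinct scores, its coverage in $\leaf_k$ would be $\beta_k$.

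\begin{defn}[Probing]\label{def:probe}
Let $j\notin I$, $X_j\in\leaf_k$ and $r_k\le m_k$. Call $Z_j$ \emph{low} if $S_j\le q_k$ and \emph{high} otherwise. Draw a \emph{partner} uniformly from the points of $I_k$ with score ranks $r_k,\dots,m_k$ if $Z_j$ is low, and with ranks $1,\dots,r_k$ if $Z_j$ is high. Replace the partner by $Z_j$ in $\D_I$ and rerun the partitioner. The swap \emph{succeeds} if the partition is unchanged and \emph{fails} otherwise. The \emph{mark} of $Z_j$ is
\[
e_j=\bigl(\I\{Z_j\text{ is low}\}-\beta_k\bigr)\,\I\{\text{the swap succeeds}\}.
\]
If $r_k=m_k+1$, no swap is made and $e_j=0$.
\end{defn}

Each swap starts from the original $\D_I$, and partners are drawn independently. In leaf $k$, let $n_\lo$ and $n_\hi$ count the low and high probes, and let $\bar e_\lo\in[0,1-\beta_k]$ and $\bar e_\hi\in[-\beta_k,0]$ be their average marks. An empty average is zero. Define
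\begin{equation}\label{eq:weights}
w_\lo=\beta_k+\bar e_\lo+\frac{\I\{n_\hi=1\}}{h_k}\,\bar e_\hi,\qquad
w_\hi=\beta_k+\bar e_\hi+\frac{\I\{n_\lo=1\}}{h_k}\,\bar e_\lo,
\end{equation}
with $w_\lo=w_\hi=\beta_k$ if $h_k=0$. The signs and ranges of the averages give $0\le w_\hi\le w_\lo\le1$. Set $w(s)=w_\lo$ for $s\le q_k$ and $w(s)=w_\hi$ for $s>q_k$.

Covering a test score $s$ with probability $w(s)$ turns out to give the right coverage. The ruler replaces this lottery by a threshold. With an independent $U\sim\mathrm{Unif}[0,1)$, as in smoothed conformal prediction \cite{vovk2005}, accept $s$ when
\begin{equation}\label{eq:ruler}
1+\#\{i\in G_k:S_i<s\}\ \le\ w(s)+\sum_{i\in G_k}w(S_i)+U.
\end{equation}
The left side is nondecreasing in $s$, the right side is nonincreasing, and both are left-continuous step functions. The accepted scores therefore form a half-line $\{s\le\wh q_k\}$. Algorithm \ref{alg:main} summarizes the procedure. It runs the partitioner at most $h+1$ times, however many test points there are.

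\begin{algorithm}[t]
\caption{Probed Conformal Tree}\label{alg:main}
\begin{algorithmic}[1]
\Require Calibration data $\D_{1:n}$, partitioner $\Part$, index sets $I,H,G$, level $\alpha$
\State Compute $\Part(\D_I)$ and the plug-in thresholds $q_k$.
\State Compute the mark $e_j$ of each $j\in H$ (Definition \ref{def:probe}).
\For{each leaf $\leaf_k$}
\State If $r_k=m_k+1$, set $\wh q_k=\infty$ and go to the next leaf.
\State Compute $w_\lo$ and $w_\hi$ from \eqref{eq:weights}.
\State Let $\wh q_k$ be the largest $s\in\{q_k,\infty\}\cup\{S_i:i\in G_k\}$ satisfying \eqref{eq:ruler}, or $-\infty$ if none does.
\EndFor
\State \textbf{Return} $\wh C(x)=\{y:S(x,y)\le\wh q_k\}$ for $x\in\leaf_k$.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rm:ends}
If a leaf has at least two probes on each side and all their swaps succeed, then $w_\lo=1$ and $w_\hi=0$, and \eqref{eq:ruler} gives $\wh q_k=q_k$. If all swaps fail, then $w\equiv\beta_k$ and \eqref{eq:ruler} is split-conformal calibration on the ruler. The probes thus decide, leaf by leaf, how far the fitting data can be reused.
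\end{remark}

\subsection{Robust Trees with Jittered Leaf Sizes}\label{sec:trees}

Let the covariates lie in $[0,1]^d$. The \emph{robust tree} of \cite{kim2024} starts from the whole cube and examines the two halves of each current leaf along each coordinate. Let $R$, $R^{\rm left}$ and $R^{\rm right}$ be the ranges of the scores in the leaf and in its halves. A split is eligible if both halves contain at least $m$ points and $R-R^{\rm left}-R^{\rm right}\ge0.05R$. The eligible split with the largest such reduction is made, until there are $K$ leaves or no split is eligible. We break ties between splits by a fixed order. Every box that is examined arises from at most $K-1$ halvings, so it belongs to a fixed family $\mathcal C$ with $|\mathcal C|\le(2d)^K$.

This tree is fragile when a half contains exactly $m$ points. Randomizing a cutoff is a standard cure for such fragility \cite{impagliazzo2022}.

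\begin{defn}[Jittered tree]
Draw independent integers $m_B$ uniformly from $\{m,\dots,2m-1\}$, one for each $B\in\mathcal C$. The \emph{jittered tree} is the robust tree in which splitting $B$ requires both halves to contain at least $m_B$ points.
\end{defn}

\section{Theoretical Guarantees}\label{sec:theory}

Selection biases the plug-in threshold, but the next lemma shows that all of the bias comes from swaps that fail. It refers to the mark $e_{n+1}$ that the test point would receive under Definition \ref{def:probe}. This mark is never computed.

\begin{lemma}\label{lem:swap}
If $Z_1,\dots,Z_{n+1}$ are exchangeable, then for every partitioner
\[
\E\{e_{n+1}\mid X_{n+1}\in\leaf_k,\ \Part(\D_I),\ m_k,\ h_k\}=0 .
\]
\end{lemma}
\noindent\emph{Proof.} See Section \ref{pf:swap}.\medskip

Our main result follows by showing that \eqref{eq:weights} and \eqref{eq:ruler} transmit this identity without error.

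\begin{thm}\label{thm:main}
Let $(X_1,Y_1),\dots,(X_{n+1},Y_{n+1})$ be exchangeable. For every partitioner and all $h,g\ge0$, the band of Algorithm \ref{alg:main} satisfies, almost surely,
\begin{equation}\label{eq:exact}
\P\{Y_{n+1}\in\wh C(X_{n+1})\mid X_{n+1}\in\leaf_k,\ \Part(\D_I),\ m_k\}\ \ge\ \frac{\lceil(1-\alpha)(m_k+1)\rceil}{m_k+1},
\end{equation}
with equality if the scores are almost surely distinct. In particular,
\begin{equation}\label{eq:lower}
\P\{Y_{n+1}\in\wh C(X_{n+1})\mid X_{n+1}\in\leaf_k,\ \Part(\D_I)\}\ \ge\ 1-\alpha .
\end{equation}
If the scores are distinct and every leaf holds at least $m$ fitting points, this probability is at most $1-\alpha+1/(m+1)$. Both bounds also hold marginally.
\end{thm}
\noindent\emph{Proof.} See Section \ref{pf:main}.\medskip

The theorem places no restriction on the dimension, the number of leaves or the splitting criterion, and it covers partitions of arbitrarily small probability. Sample splitting is also exact, so what remains to be shown is that exactness has not cost us the reuse of the data.

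For this purpose let the data be i.i.d.\ with a continuous score distribution. Given $\D_I$, let $\pi_k$ be the probability of $\leaf_k$, and let $F_k$ be the distribution function of the score of a new point in $\leaf_k$. The realized coverages of the two bands in that leaf are $u_k=F_k(q_k)$ and $\wh u_k=F_k(\wh q_k)$. Let $\Delta_k$ be the probability, given $\D_I$, that the swap of a new point in $\leaf_k$ fails.

\begin{thm}\label{thm:agree}
Let the data be i.i.d.\ with a continuous score distribution. For every partitioner and every leaf with $\pi_k>0$ and $r_k\le m_k$,
\begin{align}
\P\{\wh q_k\ne q_k\mid\D_I\}&\le h\pi_k\Delta_k+\eta_k,\label{eq:a0}\\
\E\{|\wh u_k-u_k|\mid\D_I\}&\le\Delta_k+\eta_k,\label{eq:a1}\\
\E\{(\wh u_k-u_k)^2\mid\D_I\}&\le\Delta_k^2+\frac{2\Delta_k}{\pi_k}\Bigl(\frac1{h+1}+\frac1{g+1}\Bigr)+\eta_k,\label{eq:a2}
\end{align}
where $\eta_k=4\exp\{-\lfloor h/2\rfloor\,\pi_k\min(u_k,1-u_k)\}$.
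\end{thm}
\noindent\emph{Proof.} See Section \ref{pf:agree}.\medskip

By \eqref{eq:a0}, a stable partitioner is rarely corrected. By \eqref{eq:a2}, the corrections that do occur are small when $h$ and $g$ are large. To apply these bounds to trees, we need the following replacement for Lemma 1 of \cite{kim2024}.

\begin{lemma}\label{lem:change}
For i.i.d.\ data, let $\delta=\P\{\Part(\D_{1:n_0})\ne\Part(\D_{1:n_0+1})\}$. Then
\[
\delta\le\frac{8dK+(2d)^K\sqrt m}{n_0+1}\ \text{ for the robust tree},\qquad
\delta\le\frac{16dK}{n_0+1}\ \text{ for the jittered tree}.
\]
\end{lemma}
\noindent\emph{Proof.} See Section \ref{pf:change}.

\begin{coro}\label{cor:tree}
Let the data be i.i.d.\ with a continuous score distribution, let $\alpha\le1/2$, and use either tree.
\begin{enumerate}
\item[(i)] Suppose that $n_0\ge m$ and $\ell=\lfloor\alpha(m+1)\rfloor\ge1$, and put
$\epsilon=4Ke^{-\lfloor h/2\rfloor\ell/(8n_0)}+2(2d)^Ke^{-\ell}$. Then
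\[
\P\{Y_{n+1}\in\wh C(X_{n+1})\,\triangle\,C^\circ(X_{n+1})\}\le\frac{2\delta}\alpha+\epsilon,\qquad
\P\{\wh C\ne C^\circ\}\le\frac{2h\delta}\alpha+\epsilon .
\]
\item[(ii)] Fix $d$, $K$, $\alpha$ and the distribution. Let $m=o(n)$ and $h=g=\lceil c\log n\rceil$ for a large enough constant $c$. Then
\[
\P\{\wh C\ne C^\circ\}=O\Bigl(\frac{\log n}n\Bigr),\qquad
\E\max_k(\wh u_k-u_k)^2=O\Bigl(\frac1{n\log n}\Bigr).
\]
\end{enumerate}
\end{coro}
\noindent\emph{Proof.} See Section \ref{pf:tree}.\medskip

Part (i) is distribution-free. Take the jittered tree with $d$, $K$ and $\alpha$ fixed, $m$ proportional to $n$, and $h=g$ a large multiple of $\log n$. Uniformly over distributions, the two bands then disagree about $Y_{n+1}$ with probability $O(1/n)$, and they are identical everywhere with probability $1-O(\log n/n)$. In part (ii), the mean squared correction is of smaller order than the sampling variance, about $\alpha(1-\alpha)/m_k$, of the coverage of a conformal threshold.

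We next show that the logarithm is needed. A \emph{wrapper} reports $\Part(\D_I)$ and builds a band before the test point arrives. It may use $\D_{1:n}$, external randomness, and finitely many calls to the partitioner on datasets of its choice. It is \emph{valid} if \eqref{eq:lower} holds for all partitioners and all exchangeable data. Algorithm \ref{alg:main} is a valid wrapper.

\begin{thm}\label{thm:log}
Let $t=n-n_0$ and suppose that $r=(1-\alpha)(n_0+1)$ is an integer. Apply a valid wrapper to the partitioner that always returns a single leaf, with i.i.d.\ data and a continuous score distribution. Its band $\widetilde C$ satisfies
\begin{equation}\label{eq:log}
\P\{Y_{n+1}\in\widetilde C(X_{n+1})\,\triangle\,C^\circ(X_{n+1})\}\ \ge\ \alpha\binom r{t+1}\Big/\binom{n+1}{t+1}.
\end{equation}
For fixed $\alpha\le1/2$ and $t=o(\sqrt n)$, the right side is $(1+o(1))\,\alpha(1-\alpha)^{t+1}$, while for Algorithm \ref{alg:main} with $h\ge1$ the left side is at most $(4+o(1))\,\alpha(1-\alpha)^{h+1}$.
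\end{thm}
\noindent\emph{Proof.} See Section \ref{pf:log}.\medskip

Thus even for a partitioner that never changes, the number of withheld points needed for disagreement $O(1/n)$ is
\[
\frac{\log n}{\log\{1/(1-\alpha)\}}+O(1),
\]
and Algorithm \ref{alg:main} with a ruler of bounded size attains it.

\section{Two Examples without Withholding}\label{sec:examples}

Theorem \ref{thm:log} concerns methods that know nothing about the partitioner. We now show that even for the robust tree itself, one cannot simply fit on all $n$ points. Take $d=1$, $K=2$ and $S(x,y)=|y|$. Let $Q_L$ be the uniform distribution of $(X,Y)$ on $[0,\frac12)\times[0,1]$, and $Q_R$ the uniform distribution on $[\frac12,1]\times[2,3]$.

\begin{prop}\label{prop:neg}
Let the robust tree be fitted on all of $\D_{1:n}$, with $n\ge2m$.
\begin{enumerate}
\item[(i)] Consider any method of forming prediction sets. Let $p_\infty$ be the probability under $\frac12Q_L+\frac12Q_R$ that its set at $X_{n+1}$ is unbounded, given that the root is split and $X_{n+1}<\frac12$. Over i.i.d.\ data with continuous scores, the infimum of its coverage given this same event is at most $(2+2^{-m}+p_\infty)/3$.
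\item[(ii)] Let $\alpha=0.1$ and $n=10m$. Under $0.9\,Q_L+0.1\,Q_R$, the marginal coverage of the Conformal Tree of \cite{kim2024} is at most $0.9-0.03/\sqrt m$ for all large $m$.
\end{enumerate}
\end{prop}
\noindent\emph{Proof.} See Section \ref{pf:neg}.\medskip

By part (i), conditional validity forces $p_\infty\ge1-3\alpha-2^{-m}$, on a distribution for which the split is nearly certain when $n\gg m$. On the same distribution, Corollary \ref{cor:tree}(ii) shows that Algorithm \ref{alg:main} returns the bounded plug-in band with probability $1-O(\log n/n)$.

Conformal Tree has $p_\infty=0$. For $\alpha=0.1$, $m=50$ and $n=1000$, its conditional coverage can therefore be below $0.67$, while the lower bound in \eqref{eq:source} exceeds $0.85$. Under the distribution that achieves this, the split is a rare event. The argument in \cite{kim2024} bounds the probability of a change given $\Part(\D_{1:n+1})$ and then uses that bound given $\Part(\D_{1:n})$.

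Part (ii) involves no rare event and contradicts the marginal form of \eqref{eq:source}. Here the right half contains exactly $m$ points with probability of order $m^{-1/2}$, which the exponential term in $\delta(n,m)$ does not account for.

\section{Concluding Remarks}\label{sec:conclusion}

Groups and thresholds can be learned from the same data with no loss in group-conditional coverage, provided that a few points are kept aside to test the partition. Coverage then holds for every partitioner, and stability determines only how often the thresholds need correcting.

Our results are theoretical, and we have not optimized the constants in Corollary \ref{cor:tree}. With small leaves, part (i) of that corollary calls for a number of probes of order $(n/\alpha m)\log n$. The logarithmic lower bound applies to black-box wrappers. For the robust tree alone, we have shown only that withholding nothing forces unbounded sets, and a method tailored to that tree may need fewer points than ours.

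\appendix
\section{Proofs of Theorems}\label{sec:proofs}

Attach tie-breaking labels to all $n+1$ points and order the scores lexicographically. This preserves exchangeability and makes the scores distinct. The reported set $\wh C$ ignores the labels, which can only enlarge it, and changes nothing almost surely if there are no ties. We therefore argue as if the scores were distinct.

\subsection{Technical Lemmata}

The first lemma shows that the weights \eqref{eq:weights} redistribute the marks without changing their total. The second shows that the ruler preserves mean coverage, and bounds how far it moves the threshold.

\begin{lemma}\label{lem:pool}
Consider $h_k+1\ge2$ points in a leaf, each low or high and each with a mark $e_j$. Let $w^{(j)}$ be the value $w(S_j)$ computed from \eqref{eq:weights} with the other $h_k$ points as probes. Then $\sum_jw^{(j)}=\sum_j(\beta_k+e_j)$.
\end{lemma}
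\begin{proof}
We check that each $e_i$ has total coefficient one on the left. Let $b$ be the number of points on the same side as $i$, including $i$.

Suppose $b\ge2$. Each of the other $b-1$ points on that side gives $e_i$ the coefficient $1/(b-1)$. A point on the opposite side sees $b\ne1$ probes on the side of $i$ and gives it coefficient zero.

Suppose $b=1$. Each of the other $h_k$ points sees $i$ as the only probe on the opposite side and gives $e_i$ the coefficient $1/h_k$.
\end{proof}

\begin{lemma}\label{lem:ruler}
Fix a threshold $q$ and weights $0\le w_\hi\le w_\lo\le1$. Let $T_1,\dots,T_{N+1}$ be exchangeable and distinct, and let $\wh q$ be obtained from \eqref{eq:ruler} with ruler scores $T_1,\dots,T_N$. Then
\[
\P\{T_{N+1}\le\wh q\}=\E\, w(T_{N+1}).
\]
If the $T_i$ are i.i.d.\ with a continuous distribution function $F$, put $u=F(q)$, $\wh u=F(\wh q)$, $\rho_\lo=u(1-w_\lo)$ and $\rho_\hi=(1-u)w_\hi$. Then
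\[
\E|\wh u-u|\le\rho_\lo+\rho_\hi,\qquad
\E(\wh u-u)^2\le\rho_\lo^2+\rho_\hi^2+\frac{2(\rho_\lo+\rho_\hi)}{N+1}.
\]
\end{lemma}
\begin{proof}
Let $\Sigma=\sum_{i\le N+1}w(T_i)\in[0,N+1]$ and call the $\lfloor\Sigma+U\rfloor$ smallest scores \emph{accepted}. By \eqref{eq:ruler}, $T_{N+1}\le\wh q$ exactly when $T_{N+1}$ is accepted. Since $\Sigma$ is symmetric in the scores, this has probability
\[
\frac{\E\lfloor\Sigma+U\rfloor}{N+1}=\frac{\E\Sigma}{N+1}=\E\, w(T_{N+1}).
\]

In the i.i.d.\ case, $V_i=F(T_i)$ are independent and uniform, and $V_{N+1}$ is independent of $\wh u$. Let $N_\lo$ and $N_\hi$ count the low and high scores among all $N+1$, and let $D$ count the accepted high scores. Then $D$ is a function of $(N_\hi,U)$, and $D\le\lfloor\lambda+U\rfloor$ for $\lambda=w_\hi N_\hi$. Given $N_\hi$, this rounding has mean $\lambda$ and variance at most $\lambda$. By symmetry,
\[
\E(\wh u-u)_+=\P\{u<V_{N+1}\le\wh u\}=\frac{\E D}{N+1}\le\rho_\hi .
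\]
Given $N_\hi$, the $l$-th smallest high value of $V_i-u$ has mean $(1-u)l/(N_\hi+1)$. Summing over $l\le D$ and using $\E\{D(D+1)\mid N_\hi\}\le\lambda^2+2\lambda$, we obtain
\begin{align*}
\E(\wh u-u)_+^2&=2\,\E\bigl[(V_{N+1}-u)\I\{u<V_{N+1}\le\wh u\}\bigr]
=\frac{1-u}{N+1}\,\E\frac{D(D+1)}{N_\hi+1}\\
&\le\frac{1-u}{N+1}\bigl(w_\hi^2\,\E N_\hi+2w_\hi\bigr)=\rho_\hi^2+\frac{2\rho_\hi}{N+1}.
\end{align*}
The low scores that are not accepted are the largest low scores. Their number is at most $N_\lo-\lfloor w_\lo N_\lo+U\rfloor$, which is an unbiased rounding of $(1-w_\lo)N_\lo$. The same calculation therefore bounds the moments of $(u-\wh u)_+$, with $\rho_\lo$ in place of $\rho_\hi$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:swap}}\label{pf:swap}
Let $k$ be the index of the leaf containing $X_{n+1}$, let $\Lambda=(\Part(\D_I),k,m_k,h_k)$, and let $\phi$ be bounded and measurable. For $i\in I_k\cup\{n+1\}$, let $c_i$ indicate that $S_i$ is among the $r_k$ smallest of these $m_k+1$ scores. For $i\in I$, let $A_i$ be the event that $i\in I_k$ and that replacing $Z_i$ by $Z_{n+1}$ leaves the partition unchanged.

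If $c_{n+1}=1$, the test point is low and its partner is uniform on the $(1-\beta_k)(m_k+1)$ points with $c_i=0$. If $c_{n+1}=0$, its partner is uniform on the $\beta_k(m_k+1)$ points with $c_i=1$. In both cases, and trivially when $r_k=m_k+1$,
\[
\E\{e_{n+1}\mid\D_{1:n+1}\}=\frac1{m_k+1}\sum_{i\in I}(c_{n+1}-c_i)\,\I\{A_i\}.
\]
Fix $i\in I$ and exchange $Z_i$ with $Z_{n+1}$. This preserves the law of the data and maps $A_i$ onto itself. On $A_i$ it leaves $\Lambda$ unchanged and reverses the sign of $c_{n+1}-c_i$. Hence
\[
\E\Bigl[\phi(\Lambda)\,\frac{c_{n+1}-c_i}{m_k+1}\,\I\{A_i\}\Bigr]=0 .
\]
Summing over $i$ gives $\E\{\phi(\Lambda)e_{n+1}\}=0$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
Let $\mathcal F$ be generated by $\D_I$ and the leaf memberships of all points outside $I$, and let $\leaf_k$ contain $X_{n+1}$. If $r_k=m_k+1$, then $\wh q_k=\infty$ and the coverage is $1=\beta_k$. Assume $r_k\le m_k$.

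Given $\mathcal F$, the probes and their marks, the function $w$ is fixed and the scores indexed by $G_k\cup\{n+1\}$ are exchangeable. Lemma \ref{lem:ruler} and the tower property give
\[
\P\{S_{n+1}\le\wh q_k\mid\mathcal F\}=\E\{w(S_{n+1})\mid\mathcal F\}.
\]
Given $\mathcal F$, the pairs $(Z_j,e_j)$ for $j\in H_k\cup\{n+1\}$ are also exchangeable. Indeed, each mark is the same function of $\D_I$, $Z_j$ and an independent random draw. So the $w^{(j)}$ of Lemma \ref{lem:pool} have a common conditional mean, and so do the $e_j$. Since $w^{(n+1)}=w(S_{n+1})$, and $w\equiv\beta_k$ when $h_k=0$, that lemma gives
\[
\E\{w(S_{n+1})\mid\mathcal F\}=\beta_k+\I\{h_k\ge1\}\,\E\{e_{n+1}\mid\mathcal F\}.
\]
Now condition on the coarser variable $\Lambda$ of Section \ref{pf:swap}. By Lemma \ref{lem:swap}, the last term vanishes, so $\P\{S_{n+1}\le\wh q_k\mid\Lambda\}=\beta_k$. This proves \eqref{eq:exact}. The other claims follow by averaging, because $1-\alpha\le\beta_k<1-\alpha+1/(m_k+1)$. \qed

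\subsection{Proof of Theorem \ref{thm:agree}}\label{pf:agree}
Condition on $\D_I$ and drop the index $k$ from $\pi,u,\Delta,\eta$. The counts $n_\lo$ and $n_\hi$ are binomial with $h$ trials and success probabilities $\pi u$ and $\pi(1-u)$. Let $\mathcal E=\{n_\lo\ge2,\ n_\hi\ge2\}$. If a side receives at most one probe, then one of two fixed disjoint groups of $\lfloor h/2\rfloor$ probes misses it entirely. Hence $\P(\mathcal E^c)\le\eta$. The expected number of failed swaps in the leaf is $h\pi\Delta$, so \eqref{eq:a0} follows from Remark \ref{rm:ends}.

Write $\Delta=\Delta_\lo+\Delta_\hi$, where $\Delta_\hi$ is the probability that a new point of the leaf is high and its swap fails. On $\mathcal E$, the weight $w_\hi$ equals $\beta_k$ times the fraction of high probes that fail. Given $(n_\lo,n_\hi)$, their number is binomial with parameters $n_\hi$ and $\Delta_\hi/(1-u)$.

For a binomial variable $W$ with parameters $(N,p)$, we have $\E\{1/(W+1)\}\le1/\{(N+1)p\}$. Using also $1/n_\hi\le2/(n_\hi+1)$, we find for $\rho_\hi=(1-u)w_\hi$ that
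\[
\E[\rho_\hi\I\{\mathcal E\}]\le\Delta_\hi,\qquad
\E[\rho_\hi^2\I\{\mathcal E\}]\le\Delta_\hi^2+(1-u)\Delta_\hi\,\E\frac{\I\{\mathcal E\}}{n_\hi}\le\Delta_\hi^2+\frac{2\Delta_\hi}{\pi(h+1)}.
\]
On $\mathcal E$, the quantity $1-w_\lo$ equals $1-\beta_k$ times the fraction of low probes that fail. The same bounds therefore hold for $\rho_\lo$ and $\Delta_\lo$.

The ruler is independent of the probes, and $\E\{1/(g_k+1)\}\le1/\{\pi(g+1)\}$. Applying Lemma \ref{lem:ruler} on $\mathcal E$, and $|\wh u-u|\le1$ on $\mathcal E^c$, gives \eqref{eq:a1} and \eqref{eq:a2}. \qed

\subsection{Proof of Lemma \ref{lem:change}}\label{pf:change}
We use the leave-one-out count familiar from support vector bounds \cite{vapnik1998}. Fit the tree on $N=n_0+1$ points and call a point \emph{critical} if deleting it changes the partition. Both trees are symmetric in the data, so the expected number of critical points is $N\delta$.

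The run examines fewer than $2K$ nodes, with $2d$ halves each. In every nonempty examined half, tag one point attaining the largest score and one attaining the smallest. This tags at most $8dK$ points. Also tag all points of any examined half whose size equals the applicable minimum, $m$ or $m_B$. Deleting an untagged point changes no examined range and no size check. By induction over the splits, it does not change the tree. Thus every critical point is tagged.

For the robust tree we may assume $m\le N/2$, since otherwise there is never a split. By Stirling's formula, a fixed box contains exactly $m$ points with probability at most
\[
\binom Nm\Bigl(\frac mN\Bigr)^m\Bigl(1-\frac mN\Bigr)^{N-m}\le m^{-1/2}.
\]
Summing over $\mathcal C$, the expected number of tags of the second kind is at most $(2d)^K\sqrt m$.

For the jittered tree, fix the data. Whether a node $B$ is examined is decided before $m_B$ is first used, so this event is independent of $m_B$. A half of $B$ with $M$ points contributes $M\,\P\{m_B=M\}<2$ tags on average. The expected number of tags of the second kind is thus at most $2K\cdot2d\cdot2=8dK$. \qed

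\subsection{Proof of Corollary \ref{cor:tree}}\label{pf:tree}
(i) The quantity $\E\sum_k\pi_k\Delta_k$ is the probability that the swap of one new point fails. Pool that point with $\D_I$. Given the pooled sample, the new point is a uniformly chosen member of it. If neither it nor its partner is critical, both fits return the partition of the pooled sample and the swap succeeds.

When the new point is not critical, its leaf is a leaf of the pooled fit. That leaf consists of $r_k$ lower points and $m_k+1-r_k=\lfloor\alpha(m_k+1)\rfloor\le r_k$ upper points, and the partner is uniform on the side opposite to the new point. Summed over all noncritical choices of the new point, the probability of choosing a given partner is therefore at most $r_k/(m_k+1-r_k)$. Since $m_k\ge m$ and $\ell\ge1$,
\[
1+\frac{r_k}{m_k+1-r_k}=\frac{m_k+1}{\lfloor\alpha(m_k+1)\rfloor}\le\frac2\alpha .
\]
It follows that $\E\sum_k\pi_k\Delta_k\le2\delta/\alpha$.

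Next we bound $\eta_k$. Let $\mu=\ell/(8n_0)$. For $B\in\mathcal C$, define its upper tail as a set $B\times(s,\infty)$ of probability $\mu$, or as $B\times\mathbb R$ if $B$ has probability at most $\mu$. Define its lower tail likewise. A given tail contains at least $\ell$ fitting points with probability at most
\[
\binom{n_0}\ell\mu^\ell\le(e/8)^\ell\le e^{-\ell}.
\]
So no tail does, outside an event of probability $2(2d)^Ke^{-\ell}$. Each leaf has at least $\ell$ fitting scores that are at least $q_k$, and at least $\ell$ that are at most $q_k$. Hence $q_k$ then lies in neither tail of its leaf, which gives $\pi_k\min(u_k,1-u_k)\ge\mu$.

The two bands disagree about $Y_{n+1}$ with probability $\E\sum_k\pi_k|\wh u_k-u_k|$. Both claims now follow by summing \eqref{eq:a1}, with weights $\pi_k$, and \eqref{eq:a0} over the leaves.

(ii) Null boxes are almost surely empty. Let $\pi_*$ be the smallest positive probability of a box in $\mathcal C$. Outside an exponentially unlikely event, every non-null box contains at least $\pi_*n_0/2$ fitting points, which exceeds $2m$ for large $n$. The tail argument above, with $\lfloor\alpha\pi_*n_0/2\rfloor$ in place of $\ell$, bounds $\pi_k\min(u_k,1-u_k)$ below by a constant, again outside an exponentially unlikely event. For large $c$ this gives $\eta_k=O(n^{-2})$.

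Outside these events no swap alters a size check. A swap can then fail in only two ways. First, the partner may attain an extreme score of a box, which has probability $O(1/n)$. Second, the probe may fall outside the score range of a box containing it. For a fixed box, the probability $\xi$, given $\D_I$, that a new point lies in the box and above its largest fitting score satisfies $\P\{\xi>x\}\le(1-x)^{n_0}$. The same holds below the smallest score. Hence $\E\max_k\Delta_k^2=O(n^{-2})$, and \eqref{eq:a0} and \eqref{eq:a2} give the claims. \qed

\subsection{Proof of Theorem \ref{thm:log}}\label{pf:log}
Write $\Part_0$ for the single-leaf partitioner and $\kappa=\binom r{t+1}/\binom{n+1}{t+1}$. Let $z$ be the unordered set of all $n+1$ observations. Given $z$, the data are a uniformly random ordering of $z$, which is an exchangeable law. Let $T(z)$ consist of the $n+1-r$ points with the largest scores. Define a partitioner $\Part_z$ that returns a fixed two-leaf partition if its input contains every point of $T(z)$, and a single leaf otherwise.

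Given $z$, the partition $\Part_z(\D_I)$ has two leaves exactly when all $t+1$ points outside $I$ are among the $r$ lowest. This has probability $\kappa$. If $Z_{n+1}\in T(z)$, there is a single leaf. Validity for $\Part_z$ therefore implies
\begin{equation}\label{eq:hidden}
\P\{Y_{n+1}\notin\widetilde C(X_{n+1}),\ Z_{n+1}\in T(z)\mid z\}\le\alpha(1-\kappa)
\end{equation}
when the wrapper is run with $\Part_z$.

Run the wrapper with $\Part_0$ and with $\Part_z$, using the same randomness. On $\{Z_{n+1}\in T(z)\}$ the two runs coincide, unless the first makes a call whose input contains $Z_{n+1}$. Under the i.i.d.\ law, its finitely many inputs are independent of $Z_{n+1}$, whose score has no atoms. Such a call thus has probability zero, and \eqref{eq:hidden} also holds for the run with $\Part_0$, for almost every $z$.

The plug-in band misses with probability $1-r/(n_0+1)=\alpha$. When it misses, at least $r$ scores are below $S_{n+1}$, so $Z_{n+1}\in T(z)$. Averaging \eqref{eq:hidden} over $z$ shows that both bands miss with probability at most $\alpha(1-\kappa)$. This proves \eqref{eq:log}. The asymptotic form follows from $\kappa=\prod_{j=0}^t(r-j)/(n+1-j)$.

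For Algorithm \ref{alg:main} with $\Part_0$, every swap succeeds, so
\[
1-w_\lo=\alpha\,\I\{n_\lo=0\}+\frac{1-\alpha}h\,\I\{n_\hi=1\},\qquad
w_\hi=(1-\alpha)\,\I\{n_\hi=0\}+\frac\alpha h\,\I\{n_\lo=1\}.
\]
By Lemma \ref{lem:ruler}, the probability of disagreement is at most
\[
\E(\rho_\lo+\rho_\hi)=2\,\E\{(1-\alpha)(1-u)u^h+\alpha u(1-u)^h\},\qquad u\sim\mathrm{Beta}(r,n_0+1-r).
\]
For $h=o(\sqrt n)$, the product formula for beta moments shows that this equals
\[
(2+o(1))\{\alpha(1-\alpha)^{h+1}+(1-\alpha)\alpha^{h+1}\}.
\]
The second term in braces is at most the first when $\alpha\le1/2$. \qed

\subsection{Proof of Proposition \ref{prop:neg}}\label{pf:neg}
(i) For $\tau\ge4$, let $Q_\tau$ be uniform on $[0,\frac12)\times[\tau,\tau+1]$, and sample from $\frac25Q_L+\frac25Q_R+\frac15Q_\tau$. If the left half contains points from both $Q_L$ and $Q_\tau$, its range equals that of the root and there is no split. If it contains only one kind, the range reduction is the gap between the scores of the two halves, which is at least $R/3$. So the root is split exactly when both halves have at least $m$ points and the left half is of one kind.

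Given that the left half has $j\ge m$ points, the odds of all $Q_\tau$ against all $Q_L$ are $2^{-j}$. Given a split, the sample therefore contains no point from $Q_\tau$ with probability at least $1-2^{-m}$. On that event it has the law of a sample from $\frac12Q_L+\frac12Q_R$ conditioned on a split.

A test point in the left half comes from $Q_\tau$ with probability $1/3$. Its covariate is then uniform on $[0,\frac12)$ and its score is at least $\tau$. The conditional coverage is thus at most $\frac23+\frac13(2^{-m}+p_\tau)$. Here $p_\tau$ is the probability, under the law defining $p_\infty$, that the set contains a value of at least $\tau$. Since $\limsup_{\tau\to\infty}p_\tau\le p_\infty$, the claim follows.

(ii) The root is split exactly when both halves have at least $m$ points. In a leaf with $m_k$ points, Conformal Tree uses the rank $\lceil0.9(m_k-2)+1\rceil\le0.9(m_k+1)$. Given any pair of counts that produces a split, its coverage is therefore at most $0.9$.

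Let $V_{(j)}$ be the order statistics of the scores after the probability integral transform. The right half has fewer than $m$ points exactly when $V_{(9m+1)}\le0.9$. In that case there is no split, the rank used is $9m$, and the realized coverage is $V_{(9m)}\le V_{(9m+1)}$. The left half has fewer than $m$ points with exponentially small probability. The marginal coverage is thus at most
\[
0.9-\E(0.9-V_{(9m+1)})_++e^{-\Omega(m)}.
\]
Now $\sqrt m\,(0.9-V_{(9m+1)})$ converges in law to $N(0,0.009)$, whose positive part has mean greater than $0.037$. Fatou's lemma completes the proof. \qed

\end{document}
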